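# Second-Order Regret Bounds under the Kullback-Leibler Game in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a lower bound on the regret against softmax linear predictors under Kullback-Leibler loss. It holds for every sequence of signals and does not involve their dimension. The bound is a difference of two log-determinants, and a Bayesian algorithm shows that the second one has the right order. We then find the second term exactly. For smooth Sobolev classes on a regular grid, where the minimax regret grows as a power of time, this determines it up to an additive $o(1)$.

**Keywords:** On-line learning, competitive prediction, minimax regret, kernel methods.

## 1. Introduction

On-line regression is played in steps $t=1,2,\ldots$. On each step the learner is shown a signal $x_t$, commits to a prediction, and pays a loss once the outcome is revealed. Nothing is assumed about the source of the data. The learner is judged by its regret, which is the excess of its cumulative loss over that of the best strategy in a fixed pool.

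Let predictions and outcomes be distributions on $d$ classes, and let the loss be the Kullback-Leibler divergence. Let the pool consist of softmax linear predictors on $\mathbb R^n$ with a quadratic penalty on the weights. Dzhamtyrova and Kalnishkan (2021) construct one sequence of signals on which every strategy has regret at least $\frac{n(d-1)}2\ln T-C$ after $T$ steps. They also show that the Bayesian algorithm attains the main term.

The constant $C$ depends on $n$, so this bound gives no information when $n$ is large or the signals come from a kernel. In those cases the regret can grow as a power of $T$ and depends on the geometry of the signals.

In this paper we prove a lower bound $D(G)-6D(B)$ for all signal sequences, in all dimensions and for all $d$. Here $D(G)$ is a log-determinant of the signals, and it also bounds the regret of the Bayesian algorithm from above. The term $D(B)$ is the same log-determinant with each signal weighted by its leverage. We show that a correction of this order is necessary on every bounded sequence.

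We then show that the minimax regret for given signals is $D(G)-D(A)$ up to an explicit error. For $d>2$ the matrix $A$ includes an interaction between pairs of steps. The error tends to zero for smooth classes. For example, take two classes, signals on a regular grid of the circle, and periodic functions $h$ with the penalty $\frac14\big((\int h)^2+\int(h'')^2\big)$. The minimax regret is then
$$2^{-1/2}\,T^{1/4}-2^{-7/8}\,T^{1/16}+o(1).$$

### 1.1. Related Work

Logarithmic upper bounds for Bayesian logistic regression are due to Kakade and Ng (2005), and Foster et al. (2018) treat many classes. Kakade et al. (2005) give log-determinant upper bounds for Gaussian process models, including binary logistic regression, and prove that the Bayesian strategy is minimax for Gaussian regression. Our upper bounds start from their variational argument.

Shamir (2020) proves the lower bound $(1-o(1))\frac{n(d-1)}2\ln\frac T{nd}$ for specially chosen signals and weights in a cube. Expansions that include the constant term are known in fixed dimension. Rissanen (1996) gives one for general parametric families, and Jacquet et al. (2021) give one for logistic regression with categorical signals. Drmota et al. (2024, 2026) study penalised and large weights. Our matrix $A$ was suggested by expanding the logarithm of the Jeffreys density in such formulas around zero.

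Chardon et al. (2026) bound the unpenalised binary regret for arbitrary known signals in terms of $n$ and $T$. Aggarwal (2026) considers an infinite-dimensional logistic model with random signals and weights in a box. That paper finds the minimax redundancy up to constant factors, and finds its leading constant when the sides of the box decay quickly. We know of no published evaluation of the second-order term for an infinite-dimensional logistic class.

Bounding regret by mutual information is classical (Davisson, 1973). We combine it with the variance inequality of Brascamp and Lieb (1976) and a one-step estimator in the manner of Le Cam.

## 2. Preliminaries

### 2.1. Games and Losses

Predictions $\gamma$ and outcomes $y$ belong to the simplex $\Delta\subseteq\mathbb R^d$, $d\ge2$, with vertices $e_1,\ldots,e_d$. The loss is $\lambda(\gamma,y)=\sum_iy^{(i)}\ln(y^{(i)}/\gamma^{(i)})$, where terms with $y^{(i)}=0$ vanish. A strategy $\mathcal S$ computes $\gamma_t$ from $x_1,y_1,\ldots,x_{t-1},y_{t-1},x_t$ and suffers $\mathrm{Loss}_{\mathcal S}(T)=\sum_{t\le T}\lambda(\gamma_t,y_t)$.

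Signals lie in $\mathbb R^n$ with $n$ arbitrary. This covers Hilbert spaces too, because for a given horizon only the span of $x_1,\ldots,x_T$ matters. We write $\|\cdot\|$ for Euclidean and Frobenius norms, a prime for transposition, and $I$ for the identity on any space.

### 2.2. Competitors

For $f\in\mathbb R^d$ let $\psi(f)=\ln\sum_ie^{f^{(i)}}$, so that $p(f)=\nabla\psi(f)$ is the softmax of $f$. The competitor $\theta=(\theta_1,\ldots,\theta_d)\in\mathbb R^{nd}$ predicts $p(\theta_1'x,\ldots,\theta_d'x)$. For $a>0$ and given signals put
$$\mathrm{Reg}_{\mathcal S}(T)=\mathrm{Loss}_{\mathcal S}(T)-\inf_\theta\big(\mathrm{Loss}_\theta(T)+a\|\theta\|^2\big),\qquad R=\inf_{\mathcal S}\ \sup_{y_1,\ldots,y_T\in\Delta}\mathrm{Reg}_{\mathcal S}(T).$$
Thus $R$ is the best lower bound that these signals can yield.

It is convenient to rescale. Let $z_t=x_t/\sqrt{2a}$, let $U$ be the matrix with rows $\sqrt{2a}\,\theta_i'$, and write $f_t=Uz_t$. The loss on step $t$ is $\psi(f_t)-y_t'f_t$ plus a term that does not involve $U$. The penalised loss is $Q(U)=\mathrm{Loss}_U+\frac12\|U\|^2$.

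Let $P$ be the orthogonal projection onto $\mathbb R_0^d=\{f:\sum_if^{(i)}=0\}$. Since $Q(PU)\le Q(U)$, the minimum of $Q$ is attained in the space $\mathcal U=\mathbb R_0^d\otimes\mathbb R^n$ of matrices with zero column sums. We denote by $\nu_\Sigma$ the centred Gaussian law on $\mathcal U$ with covariance $I\otimes\Sigma$, and put $\|U\|_S^2=\operatorname{tr}USU'$.

We regard $W(f)=\nabla^2\psi(f)=\operatorname{diag}(p(f))-p(f)p(f)'$ as an operator on $\mathbb R_0^d$. Put $b=(d-1)/d$ and $\rho(f)=\|p(f)-p(0)\|^2$. Direct calculation gives
$$W(0)=I/d,\qquad W(f)^{-1}=P\operatorname{diag}\big(1/p^{(i)}(f)\big)P,\qquad\operatorname{tr}W(f)=b-\rho(f).\tag{1}$$
The third derivatives of $\psi$ are bounded.

## 3. Loss Bounds

For a positive semi-definite matrix $S$ let $D(S)=\frac{d-1}2\ln\det(I+S)$. Define
$$G=\frac1d\sum_{t=1}^Tz_tz_t',\qquad M=I+G,\qquad L_{st}=z_s'M^{-1}z_t,\qquad\ell_t=L_{tt},$$
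$$B=\frac1d\sum_{t}\ell_tz_tz_t',\qquad A=\frac1dB+\frac{d-2}{2d^3}\sum_{s,t}L_{st}^2\,z_sz_t'.$$
The numbers $\ell_t/d$ are the ridge leverage scores. From $M^{-1}=M^{-1}(I+G)M^{-1}$ we get
$$\|M^{-1}z_t\|^2+\frac1d\sum_sL_{st}^2=\ell_t.\tag{2}$$
The matrix $(L_{st}^2)$ is positive semi-definite by the Schur product theorem, and its $t$th row sums to at most $d\ell_t$. Hence $0\preceq(L_{st}^2)\preceq d\operatorname{diag}(\ell_t)$, and
$$B/d\preceq A\preceq B/2.\tag{3}$$

**Theorem 1** *Let $n\ge1$, $d\ge2$ and $a>0$.*

*(a) For all signals $x_1,\ldots,x_T$ there are random outcomes such that every strategy $\mathcal S$ satisfies*
$$\mathbf E\,\mathrm{Reg}_{\mathcal S}(T)\ge D(G)-6D(B).$$

*(b) For every infinite sequence of signals with $\|z_t\|^2\le\kappa$ there is one random process of outcomes such that, for every $\mathcal S$ and all $T$,*
$$\mathbf E\,\mathrm{Reg}_{\mathcal S}(T)\ge D(G)-\frac{n(d-1)}2\big(1+\ln(1+\kappa)\big).$$

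If the signals cycle through an orthonormal basis, the bound in (b) is at least $\frac{n(d-1)}2\ln\frac{\lfloor T/n\rfloor+2ad}{ed(2a+1)}$. This is Theorem 1 of Dzhamtyrova and Kalnishkan (2021) with an explicit constant.

The Bayesian strategy with prior $\pi$ predicts the average of $p(Uz_t)$ under the law proportional to $e^{-\mathrm{Loss}_U(t-1)}\pi(dU)$. The prior $\nu_I$ gives the strategy $\mathcal B_a$ of that paper, which needs no advance knowledge of the signals.

**Theorem 2** *(a) For all $T$, all signals and all outcomes, $\mathrm{Reg}_{\mathcal B_a}(T)\le D(G)$.*

*(b) If $\|z_t\|^2\le\kappa$ for all $t$, then*
$$R\le D(G)-\frac{D(B)}{12d^4(1+\kappa)}.$$

For $d=2$, part (a) is the bound of Kakade et al. (2005). Together the two theorems show that, for fixed $d$ and $\kappa$, the difference $D(G)-R$ has the order of $D(B)$ on every sequence. The next theorem evaluates this difference.

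**Theorem 3** *There are $c_d\in(0,1]$ and $C_d>0$, depending only on $d$, with the following property. Let $\sigma=\max_tz_t'(I+A)^{-1}z_t$. If $\sigma(1+D(A))\le c_d$, then*
$$\big|R-\big(D(G)-D(A)\big)\big|\le C_d\Big(\sqrt\sigma\,\big(1+D(A)\big)+\sum_{t=1}^T\ell_t^{3/2}\Big).$$
*As in Theorem 1(a), the lower bound holds in expectation over random outcomes that do not depend on the strategy.*

For an application, take $r>1/2$, $\mu_0=1$, and $\mu_j=|2\pi j|^{-2r}$ for integer $j\ne0$. Consider the Sobolev space of 1-periodic functions with $\|h\|^2=\sum_j|\hat h_j|^2/\mu_j$, where $\hat h_j$ are the Fourier coefficients. For integer $r$ this equals $(\int_0^1h)^2+\int_0^1(h^{(r)})^2$. Let $x_t$ represent evaluation at the point $t/T$.

**Corollary 4** *Fix $r$, $d$ and $a$, and put*
$$\alpha=\frac1{2r},\qquad\phi(c)=\frac{c^\alpha}{\sin\pi\alpha},\qquad c_1=\frac T{2ad},\qquad c_2=\frac{\alpha\,(d-(d-2)\alpha)}{4ad}\,\phi(c_1).$$
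*If $r>3/2$, then as $T\to\infty$,*
$$R=\frac{d-1}2\big(\phi(c_1)-\phi(c_2)\big)+o(1).$$
*If $r>1$, the same formula holds with error $o(\phi(c_2))$. For all $r>1/2$ the difference $D(G)-R$ has the order $T^{\alpha^2}$.*

The lower bounds are proven in Section 4, the upper bounds in Section 5, and the corollary in Appendix B.

**Remark 5** *The priors behind Theorems 2(b) and 3 depend on the signals. For signals chosen adaptively we have all the lower bounds and Theorem 2(a), but we do not determine the exact second term. Also, for bounded signals with $n$ and $a$ fixed, $\sigma$ does not tend to zero. In that case our results locate $R$ only to within a constant.*

## 4. Proof of the Lower Bounds

In Sections 4 and 5 and Appendix A, the constants in $O(\cdot)$ depend only on $d$. We often use the inequality $\operatorname{tr}S(I+S)^{-1}\le\ln\det(I+S)$ for $S\succeq0$.

All three lower bounds use one construction. Fix a matrix $0\prec\Sigma\preceq I$ and a set of steps $\mathcal T$. Draw $U$ from $\nu_\Sigma$, so that $f_t\sim N(0,\sigma_tP)$ with $\sigma_t=z_t'\Sigma z_t$. Given $U$, draw the outcomes $Y=(Y_t)_{t\in\mathcal T}$ independently with $\Pr(Y_t=e_i)=p^{(i)}(f_t)$.

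In this section $\mathrm{Loss}_U$ and $Q$ include only the steps in $\mathcal T$. On the remaining steps, draw vertices independently given $Y$ from the predictions of the minimiser of $Q$.

The loss of $\mathcal S$ on a sequence of vertices is minus the logarithm of the probability it assigns to that sequence. Its expectation is therefore at least the entropy of the sequence. The steps outside $\mathcal T$ contribute to this entropy exactly the expected loss of the minimiser on those steps. The entropy of $Y$ is $\mathcal I(U;Y)+\mathbf E\,\mathrm{Loss}_U$, where $\mathcal I$ is mutual information. Using the minimiser as the competitor, we obtain
$$\mathbf E\,\mathrm{Reg}_{\mathcal S}(T)\ge\mathcal I(U;Y)+\mathbf E\big(\mathrm{Loss}_U-\min Q\big).\tag{4}$$

**Lemma 6** *Let $\widetilde W_t\succ0$, $t\in\mathcal T$, be functions of $Y$, and let $\widetilde H=I+\sum_{t\in\mathcal T}\widetilde W_t\otimes z_tz_t'$. Then*
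$$\operatorname{Cov}(U\mid Y)\preceq\widetilde H^{-1}\Big(I+\sum_{t\in\mathcal T}\widetilde W_t\,\mathbf E[W(f_t)^{-1}\mid Y]\,\widetilde W_t\otimes z_tz_t'\Big)\widetilde H^{-1}.\tag{5}$$
*Suppose further that either $\mathbf E[W(f_t)^{-1}\mid Y]\preceq\widetilde W_t^{-1}$ for all $t$, or the $\widetilde W_t$ are non-random and $\mathbf EW(f_t)^{-1}\preceq\widetilde W_t^{-1}$ for all $t$. Then*
$$\mathcal I(U;Y)\ge\frac{d-1}2\ln\det\Sigma+\frac12\mathbf E\ln\det\widetilde H.\tag{6}$$

**Proof** A density proportional to $e^{-F}$ with $\nabla^2F\succ0$ has covariance at most $\mathbf E(\nabla^2F)^{-1}$ (Brascamp and Lieb, 1976, Theorem 4.1). For the posterior of $U$, the Hessian is at least $H=I+\sum_{t\in\mathcal T}W(f_t)\otimes z_tz_t'$, because $\Sigma\preceq I$.

Let $J=I+\sum_{t\in\mathcal T}\widetilde W_tW(f_t)^{-1}\widetilde W_t\otimes z_tz_t'$. The block matrix $\begin{pmatrix}H&\widetilde H\\\widetilde H&J\end{pmatrix}$ is a sum of positive semi-definite matrices, one for each term. Its Schur complement gives the Gauss-Markov inequality $H^{-1}\preceq\widetilde H^{-1}J\widetilde H^{-1}$, and (5) follows.

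Gaussian laws maximise entropy for a given covariance, so
$$\mathcal I(U;Y)\ge\frac{d-1}2\ln\det\Sigma-\frac12\mathbf E\ln\det\operatorname{Cov}(U\mid Y).$$
In the first case (5) gives $\operatorname{Cov}(U\mid Y)\preceq\widetilde H^{-1}$. In the second it gives $\mathbf E\operatorname{Cov}(U\mid Y)\preceq\widetilde H^{-1}$, and we use the concavity of $\ln\det$. ■

### 4.1. Proof of Theorem 1

We have $1/p^{(i)}(f)=\sum_je^{f^{(j)}-f^{(i)}}$, and for $f=f_t$ each term with $j\ne i$ has expectation $e^{\sigma_t}$. Thus $\mathbf E[1/p^{(i)}(f_t)]\le de^{\sigma_t}$. By (1) we may take $\widetilde W_t=e^{-\sigma_t}I/d$ in (6).

By the Cauchy-Binet formula, $\det(I+\frac1d\sum_te^{u_t}z_tz_t')$ is a non-negative combination of exponentials of linear functions of $u$. Its logarithm is therefore convex, and the partial derivatives of the logarithm at zero are $\ell_t/d$. We also have $D(S_1+S_2)\le D(S_1)+D(S_2)$. Hence
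$$\mathcal I(U;Y)\ge\frac{d-1}2\ln\det\Sigma+D(G)-\frac b2\sum_{t=1}^T\ell_t\sigma_t-D\Big(\frac1d\sum_{t\notin\mathcal T}z_tz_t'\Big).\tag{7}$$

For part (b), let $\mathcal T$ contain all steps and take $\Sigma=I/(1+\kappa)$. The process then does not depend on $T$. We have $\sum_t\ell_t\le dn$, $\sigma_t\le\kappa/(1+\kappa)$, and
$$\mathbf E(\min Q-\mathrm{Loss}_U)\le\frac12\mathbf E\|U\|^2=\frac{n(d-1)}{2(1+\kappa)}.$$
Substitution into (4) and (7) proves (b).

For part (a), take $\mathcal T=\{t:\ell_t\le1\}$ and $\Sigma=(I+B)^{-1}$. Then
$$\frac b2\sum_t\ell_t\sigma_t=\frac{d-1}2\operatorname{tr}B\Sigma\le D(B).\tag{8}$$
The matrix in the last term of (7) is at most $B$, so $\mathcal I(U;Y)\ge D(G)-3D(B)$. It remains to find a random matrix $\widetilde U$ with $\mathbf E(Q(\widetilde U)-\mathrm{Loss}_U)\le3D(B)$. It may depend on $U$ and need not lie in $\mathcal U$.

Write $p_t=p(f_t)$, $v_{ti}=p_t^{(i)}(1-p_t^{(i)})$ and $v=b/d$. For $t\in\mathcal T$ define the rescaled residuals
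$$r_t^{(i)}=\frac{2v}{v+v_{ti}}\big(Y_t^{(i)}-p_t^{(i)}\big).$$
Given $U$, the vectors $r_t$ are independent and centred. Their coordinates are bounded by 2 and have variance $4v^2v_{ti}/(v+v_{ti})^2\le v$.

The inequality between the harmonic and arithmetic means gives
$$\frac1{1-p^{(i)}(f)}\le1+\frac1{(d-1)^2}\sum_{j\ne i}e^{f^{(i)}-f^{(j)}}.$$
Therefore $\mathbf E[1/v_{ti}]\le\big(d+\frac d{d-1}\big)e^{\sigma_t}=e^{\sigma_t}/v$. By Jensen's inequality,
$$\mathbf E\,Y_t'r_t=\sum_i\mathbf E\frac2{1/v+1/v_{ti}}\ge\frac{2b}{1+e^{\sigma_t}}\ge b\Big(1-\frac{\sigma_t}2\Big).\tag{9}$$

We take
$$\widetilde U=\Big(UG+\sum_{s\in\mathcal T}r_sz_s'\Big)M^{-1}.$$
Since $\Sigma\preceq I$,
$$\mathbf E\|\widetilde U\|^2\le(d-1)\operatorname{tr}(G^2+G)M^{-2}=b\sum_{t=1}^T\ell_t.\tag{10}$$

We have $\widetilde Uz_t=f_t+\beta_t+\eta_t$, where $\beta_t=-UM^{-1}z_t$ and $\eta_t=\sum_{s\in\mathcal T}L_{st}r_s$. On a step $t\in\mathcal T$, the expected loss of $\widetilde U$ minus that of $U$ is
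$$\mathbf E\big[\psi(f_t+\beta_t+\eta_t)-\psi(f_t+\beta_t)\big]+\mathbf E\big[\psi(f_t+\beta_t)-\psi(f_t)-p_t'\beta_t\big]-\ell_t\,\mathbf E\,Y_t'r_t.\tag{11}$$

Consider the first term. For $s,t\in\mathcal T$ we have $|L_{st}|\le(\ell_s+\ell_t)/2\le1$. Since $e^u\le1+u+u^2(1+|u|)/2$ for $|u|\le2$,
$$\ln\mathbf E\big[e^{\eta_t^{(i)}}\mid U\big]\le v\sum_{s\in\mathcal T}L_{st}^2\Big(\frac12+|L_{st}|\Big)\quad\text{for every }i.$$
By Jensen's inequality for the logarithm in $\psi$, the right-hand side also bounds the first term of (11).

For the second term let $\Psi(u)=\mathbf E\psi(\sqrt u\,\zeta)$, where $\zeta\sim N(0,P)$. Its derivative is $\dot\Psi(u)=\frac12\mathbf E\operatorname{tr}W(\sqrt u\,\zeta)\le b/2$. By the convexity of $\psi$, the quantity $\operatorname{tr}W(uf)=1-e^{\psi(2uf)-2\psi(uf)}$ is non-increasing in $u\ge0$. So $\Psi$ is concave.

The pair $(f_t,\beta_t)$ is Gaussian, with $\operatorname{Cov}(f_t,\beta_t)=cP$ and $\operatorname{Cov}(\beta_t)=qP$ for some $c$ and some $q\le\|M^{-1}z_t\|^2$. Gaussian integration by parts gives $\mathbf Ep_t'\beta_t=2c\dot\Psi(\sigma_t)$. The second term of (11) is therefore
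$$\Psi(\sigma_t+2c+q)-\Psi(\sigma_t)-2c\dot\Psi(\sigma_t)\le q\dot\Psi(\sigma_t)\le\frac b2\|M^{-1}z_t\|^2.$$

By (2), the first two terms of (11) add up to at most $\frac b2\ell_t+v\sum_{s\in\mathcal T}|L_{st}|^3$. Also by (2),
$$v\sum_{s,t\in\mathcal T}|L_{st}|^3\le v\sum_{s,t\in\mathcal T}L_{st}^2\,\frac{\ell_s+\ell_t}2\le b\sum_{t\in\mathcal T}\ell_t^2.$$
Combining this with (9) and (10), we get
$$\mathbf E\big(Q(\widetilde U)-\mathrm{Loss}_U\big)\le b\sum_{t=1}^T\ell_t\min(\ell_t,1)+\frac b2\sum_{t=1}^T\ell_t\sigma_t.$$

Let $B_0=\frac1d\sum_t\min(\ell_t,1)z_tz_t'$, so that $B_0\preceq G$ and $B_0\preceq B$. The first term on the right is
$$(d-1)\operatorname{tr}B_0M^{-1}\le(d-1)\operatorname{tr}B_0(I+B_0)^{-1}\le2D(B).$$
The second is at most $D(B)$ by (8). This proves Theorem 1.

### 4.2. Proof of the Lower Bound in Theorem 3

We need to expand the Hessian around $U=0$. Put $w_t=M^{-1/2}z_t$, $K(f)=dW(f)-I$ and $\omega(f)=\min(\|f\|^2,\|f\|^3)$. The map $K$ is bounded and Lipschitz, and $K(0)=0$.

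For symmetric operators $N=(N_1,\ldots,N_T)$ on $\mathbb R_0^d$ let $\mathcal M(N)=\frac1d\sum_tN_t\otimes w_tw_t'$. Then
$$I+\sum_t\frac{I+N_t}d\otimes z_tz_t'=(I\otimes M^{1/2})\big(I+\mathcal M(N)\big)(I\otimes M^{1/2}).\tag{12}$$

**Lemma 7** *Let the spectra of all $N_t$ lie in $(-1,d]$.*

*(a) The spectrum of $\mathcal M(N)$ lies in $(-1,d]$. If $g$ is convex on this interval and $g(0)=0$, then $\operatorname{tr}g(\mathcal M(N))\le\frac1d\sum_t\ell_t\operatorname{tr}g(N_t)$.*

*(b) For every $U\in\mathcal U$,*
$$-\operatorname{tr}\mathcal M(N)+\frac12\operatorname{tr}\mathcal M(N)^2=\|U\|_A^2+O\Big(\sum_t\ell_t\big(\omega(f_t)+\|N_t-K(f_t)\|\big)\Big).$$

*(c) For every $f\in\mathbb R_0^d$ we have $\rho(f)\ge\min(\|f\|^2,1)/(3d^4)$.*

The proof is in Appendix A.

Let $\mathcal T$ contain all steps and take $\Sigma=(I+A)^{-1}$, so that $\sigma_t\le\sigma\le1$. By (3),
$$\sum_t\ell_t\sigma_t^{3/2}\le\sqrt\sigma\,d^2\operatorname{tr}A\Sigma=O\big(\sqrt\sigma\,D(A)\big).\tag{13}$$

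Put $\bar U=\mathbf E[U\mid Y]$, $\bar f_t=\bar Uz_t$ and $\delta_t=f_t-\bar f_t$. By Jensen's inequality, each of $\|f_t\|$, $\|\bar f_t\|$ and $\|\delta_t\|$ has $L^q$-norm $O(\sqrt{\sigma_t})$ for every fixed $q$. Their exponential moments of every fixed order are $O(1)$.

We need a sharper estimate for $\delta_t$. Apply (5) with $\widetilde W_s=I/d$ and use $W(f)^{-1}\preceq de^{2\|f\|}I$ to get
$$\mathbf E\big[\|\delta_t\|^2\mid Y\big]\le(d-1)\Big(\|M^{-1}z_t\|^2+\frac1d\sum_sL_{st}^2\,\mathbf E\big[e^{2\|f_s\|}\mid Y\big]\Big).$$
By Minkowski's inequality and (2), the right-hand side has $L^2$-norm $O(\ell_t)$.

A log-concave random vector $X$ satisfies $\mathbf E\|X\|^4\le C(\mathbf E\|X\|^2)^2$ with an absolute constant $C$ (Borell, 1974). The conditional law of $\delta_t$ is log-concave, so
$$\mathbf E\|\delta_t\|^4=O(\ell_t^2).\tag{14}$$

We now bound the second term of (4). The posterior density is proportional to $e^{-F}$, where $F(U)=Q(U)+\frac12\|U\|_A^2$. The trapezoid rule is exact for the quadratic part of $F$, so
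$$F(U)-F(\bar U)=\frac12\big\langle\nabla F(U)+\nabla F(\bar U),\,U-\bar U\big\rangle+O\Big(\sum_t\|\delta_t\|^3\Big).$$

Given $Y$, the term with $\nabla F(\bar U)$ has mean zero. Integration by parts shows that $\langle\nabla F(U),U-\bar U\rangle$ has mean $\dim\mathcal U$. We also have $\mathbf E\,\mathrm{Loss}_U=\mathbf EF(U)-\frac12\dim\mathcal U$. The dimension cancels, and (14) gives
$$\mathbf E\big(\mathrm{Loss}_U-Q(\bar U)\big)=\frac12\mathbf E\|\bar U\|_A^2+O\Big(\sum_t\ell_t^{3/2}\Big).\tag{15}$$

For the first term of (4), let $\tau_t=\mathbf E[e^{2\|\delta_t\|}\mid Y]\ge1$. Since $1/p^{(i)}(f_t)\le e^{2\|\delta_t\|}/p^{(i)}(\bar f_t)$, we may take $\widetilde W_t=W(\bar f_t)/\tau_t$ in (6). With $N_t=d\widetilde W_t-I$, identity (12) yields
$$\mathcal I(U;Y)\ge D(G)-D(A)+\frac12\mathbf E\ln\det\big(I+\mathcal M(N)\big).$$

Let $g(u)=\sum_{k\ge3}|u|^k/k$ for $-1<u<0$, and $g(u)=0$ for $u\ge0$. This function is convex and satisfies
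$$\ln(1+u)\ge u-\frac{u^2}2-g(u),\qquad g(u)\le\frac{|u|^3}{1+u}.$$

We have $\tau_t-1\le\mathbf E[2\|\delta_t\|e^{2\|\delta_t\|}\mid Y]$. So $\tau_t-1$ has mean $O(\sqrt{\ell_t})$ by (14), and $L^q$-norm $O(\sqrt{\sigma_t})$ for every fixed $q$. Moreover,
$$\|N_t-K(\bar f_t)\|=O(\tau_t-1),\qquad\operatorname{tr}g(N_t)=O\big((\|\bar f_t\|+\tau_t-1)^3\,\tau_te^{2\|\bar f_t\|}\big).$$
Hölder's inequality gives $\mathbf E\operatorname{tr}g(N_t)=O(\sigma_t^{3/2})$.

We apply Lemma 7(a), and Lemma 7(b) at $\bar U$, to obtain
$$\mathcal I(U;Y)\ge D(G)-D(A)-\frac12\mathbf E\|\bar U\|_A^2-O\Big(\sum_t\ell_t\sigma_t^{3/2}+\sum_t\ell_t^{3/2}\Big).$$
When this is added to (15), the terms with $\bar U$ cancel. The lower bound follows from (4) and (13).

## 5. Loss Bounds and the Bayesian Algorithm

Let $V$ be a bounded continuous function on $\mathcal U$, and let $Z=\int e^{-V}d\nu_I$. Let $\mathcal S$ be the Bayesian strategy with the prior $e^{-V}\nu_I/Z$. The function $e^{-\lambda(\gamma,y)}$ is concave in $\gamma$, so induction on $T$ gives
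$$\mathrm{Loss}_{\mathcal S}(T)\le\ln Z-\ln\int e^{-\mathrm{Loss}_U-V(U)}\,\nu_I(dU).$$

Following Kakade and Ng (2005), we change the measure to $N(U,\Xi)$ and apply Jensen's inequality. For every $U\in\mathcal U$, every $\Xi\succ0$, and $\xi\sim N(0,\Xi)$, this gives
$$\mathrm{Loss}_{\mathcal S}(T)-Q(U)\le\ln Z+\mathbf EV(U+\xi)+\mathbf E\big(\mathrm{Loss}_{U+\xi}-\mathrm{Loss}_U\big)+\frac12\big(\operatorname{tr}(\Xi-I)-\ln\det\Xi\big).\tag{16}$$

### 5.1. Proof of Theorem 2

Take $\Xi=I\otimes M^{-1}$. The last term of (16) equals $D(G)-\frac b2\sum_t\ell_t$, and $\xi z_t\sim N(0,\ell_tP)$. Let $\zeta\sim N(0,P)$. The heat equation and (1) turn (16) into
$$\mathrm{Loss}_{\mathcal S}(T)-Q(U)\le D(G)+\ln Z+\mathbf EV(U+\xi)-\frac12\sum_t\int_0^{\ell_t}\mathbf E\rho(f_t+\sqrt u\,\zeta)\,du.\tag{17}$$
The choice $V=0$ proves part (a).

For part (b) let $\chi(f)=1-e^{-\|f\|^2/2}$, $m_t=\ell_t/(12d^4)$ and $V(U)=\sum_tm_t\chi(f_t)$. We have $\mathbf E\chi(f+\sqrt u\,\zeta)=1-e^{-J(u)}$, where
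$$J(u)=\frac{d-1}2\ln(1+u)+\frac{\|f\|^2}{2(1+u)}.$$
For $0\le u\le\ell$ we have $J(u)\ge(u/\ell)J(\ell)$, and hence $1-e^{-J(u)}\ge(u/\ell)(1-e^{-J(\ell)})$. Lemma 7(c) gives $\rho\ge\chi/(3d^4)$. So the term subtracted in (17) is at least $\mathbf EV(U+\xi)$, and $R\le D(G)+\ln Z$.

To bound $Z$ we write the prior as a mixture of Gaussian laws, a device familiar from the theory of pinned Gaussian fields. For $u\in[0,1]$ let $Z(u)=\int e^{-uV}d\nu_I$. Take $U\sim\nu_I$ and independent Poisson variables $k_t$ with means $um_t$. Multiply their joint law by $\exp(-\frac12\sum_tk_t\|f_t\|^2)$ and normalise. The new law has three properties:

- $U$ has distribution $e^{-uV}\nu_I/Z(u)$.
- Given $U$, each $k_t$ is Poisson with mean at most $um_t$.
- Given $k$, the matrix $U$ has distribution $\nu_{\Sigma(k)}$, where $\Sigma(k)=(I+\sum_tk_tz_tz_t')^{-1}$.

Put $q_t=z_t'\Sigma(k)z_t\le\kappa$. Then
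$$\mathbf E[\chi(f_t)\mid k]=1-(1+q_t)^{-(d-1)/2}\ge\frac{q_t}{2(1+\kappa)}.$$
Matrix inversion is convex and decreasing, so $\mathbf E\Sigma(k)\succeq(I+uB_1)^{-1}$, where $B_1=\sum_tm_tz_tz_t'=B/(12d^3)$. Thus
$$-\frac{\partial}{\partial u}\ln Z(u)=\mathbf EV(U)\ge\frac{\operatorname{tr}B_1(I+uB_1)^{-1}}{2(1+\kappa)}.$$
Integrating over $u$ and using the concavity of the logarithm, we get
$$-\ln Z\ge\frac{\ln\det(I+B_1)}{2(1+\kappa)}\ge\frac{\ln\det(I+B)}{24d^3(1+\kappa)}\ge\frac{D(B)}{12d^4(1+\kappa)}.$$
This proves Theorem 2.

### 5.2. Proof of the Upper Bound in Theorem 3

We may assume $\sigma>0$, since otherwise all signals vanish and $R=0$. Let $\mathcal E(U)=\mathcal M(K(f_1),\ldots,K(f_T))$ and
$$V(U)=\frac12\operatorname{tr}h(\mathcal E(U)),\qquad h(u)=-u+1-(1+u)e^{-u}.$$

In (16) take $\Xi=(I\otimes M^{-1/2})\,e^{-\mathcal E(U)}\,(I\otimes M^{-1/2})$. Then $\Xi\preceq e\,I\otimes M^{-1}$, so the Gaussian vector $\xi z_t$ has $\mathbf E\|\xi z_t\|^2=O(\ell_t)$. By Taylor's formula and (12), the last two terms of (16) add up to
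$$D(G)+\frac12\operatorname{tr}\big((I+\mathcal E)e^{-\mathcal E}-I+\mathcal E\big)+O\Big(\sum_t\ell_t^{3/2}\Big)=D(G)-V(U)+O\Big(\sum_t\ell_t^{3/2}\Big).$$

The derivative of $h$ is bounded on $[-1,d]$, so $\operatorname{tr}h(\cdot)$ is Lipschitz in the trace norm. Hence $|V(U+\xi)-V(U)|=O(\sum_t\ell_t\|\xi z_t\|)$, and (16) gives
$$R\le D(G)+\ln Z+O\Big(\sum_t\ell_t^{3/2}\Big).\tag{18}$$

It remains to estimate $Z$. We have $h(u)\ge-u$, and $h(u)=-u+u^2/2+O(|u|^3)$ on $[-1,d]$. By (1), $-\operatorname{tr}\mathcal E(U)=\sum_t\ell_t\rho(f_t)$. Lemma 7, with $g(u)=|u|^3$ in part (a), now gives two lower bounds:
$$V(U)\ge\frac1{6d^4}\sum_t\ell_t\min(\|f_t\|^2,1),\qquad V(U)\ge\frac12\|U\|_A^2-O\Big(\sum_t\ell_t\omega(f_t)\Big).\tag{19}$$
By (3) and the Cauchy-Schwarz inequality,
$$2d\|U\|_A^2\le\sum_t\ell_t\|f_t\|^2\le d^2\|U\|_A^2,\qquad\|f_t\|^2\le\sigma\|U\|_{I+A}^2.\tag{20}$$
We split the integral $Z$ according to whether $\|U\|_A^2\le c_0/\sigma$. The constant $c_0\in(0,1]$ depends only on $d$ and is chosen below.

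*The region $\|U\|_A^2\le c_0/\sigma$.* Let $\Sigma=(I+A)^{-1}$, and consider the seminorm $|U|_3=(\sum_t\ell_t\|f_t\|^3)^{1/3}$. We have $e^{-\|U\|_A^2/2}\nu_I=e^{-D(A)}\nu_\Sigma$. By (19) and (20), this region contributes at most
$$e^{-D(A)}\,\mathbf E\exp\big(C_1\min(|U|_3^3,\,c_0/\sigma)\big),\qquad U\sim\nu_\Sigma,$$
where $C_1$ depends only on $d$.

By (20), $|U|_3^3\le d^2\sqrt\sigma\,\|U\|_{I+A}^3$. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$ (Boucheron et al., 2013, Theorem 5.6). So there is a random variable $X\ge0$ with $\Pr(X>u)\le e^{-u^2/2}$ such that
$$|U|_3^3\le4\,\mathbf E|U|_3^3+4d^2\sqrt\sigma\,X^3.$$
By (13), $\mathbf E|U|_3^3=O(\sqrt\sigma\,D(A))$.

Put $X_1=C_1\min(4d^2\sqrt\sigma X^3,\,c_0/\sigma)$. Since $\min(x,y)\le x^{2/3}y^{1/3}$, we have $X_1\le C_1(4d^2)^{2/3}c_0^{1/3}X^2$. Choose $c_0$ so that this is at most $X^2/4$. Then
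$$\mathbf Ee^{X_1}\le1+\mathbf EX_1e^{X_1}\le1+O(\sqrt\sigma)\,\mathbf EX^3e^{X^2/4}=1+O(\sqrt\sigma).$$
The first region therefore contributes at most $\exp\big(-D(A)+O(\sqrt\sigma(1+D(A)))\big)$.

*The region $\|U\|_A^2>c_0/\sigma$.* Let $\Pi$ project onto the eigenspaces of $A$ with eigenvalues at least 1. Put $U_1=U\Pi$ and $U_2=U-U_1$, so that $\|U\|_A^2=\|U_1\|_A^2+\|U_2\|_A^2$. By (20), $\|U_1z_t\|^2\le2\sigma\|U_1\|_A^2$, and therefore
$$\min\big(\|U_1\|_A^2,1/\sigma\big)\le\sum_t\ell_t\min(\|U_1z_t\|^2,1)\le2\sum_t\ell_t\min(\|f_t\|^2,1)+2d^2\|U_2\|_A^2.$$
With the first bound in (19), this gives a constant $C_2$, depending only on $d$, such that
$$\min\big(\|U\|_A^2,1/\sigma\big)\le C_2\Big(V(U)+\frac14\|U_2\|_A^2\Big).$$
On the second region we thus have $-V(U)\le\frac14\|U_2\|_A^2-c_0/(C_2\sigma)$.

For $u\in[0,1]$ we have $(1-u/2)^{-1}\le1+u$. Taking the product over the eigenvalues $u<1$ of $A$ gives
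$$\int e^{\|U_2\|_A^2/4}\,d\nu_I=\prod_u(1-u/2)^{-(d-1)/2}\le e^{D(A)}.$$
Let $c_d=\min(1,c_0/(4C_2))$, so that $2D(A)\le c_0/(2C_2\sigma)$. The second region then contributes at most
$$e^{D(A)-c_0/(C_2\sigma)}\le e^{-D(A)}e^{-c_0/(2C_2\sigma)}=e^{-D(A)}\,O(\sigma).$$

Adding the two contributions gives $\ln Z\le-D(A)+O(\sqrt\sigma(1+D(A)))$. Together with (18), this completes the proof of Theorem 3.

## Appendix A. Proof of the Expansion Lemma

Here we prove Lemma 7.

(a) This is a form of Jensen's trace inequality. Let $N_t$ have eigenvalues $\lambda_{ti}$ and orthonormal eigenvectors $u_{ti}$. The eigenvalue of $\mathcal M(N)$ at a unit eigenvector $o$ equals
$$\frac1d\sum_{t,i}\lambda_{ti}\langle o,u_{ti}\otimes w_t\rangle^2.$$
The weights of the $\lambda_{ti}$ sum to at most 1, because $\frac1d\sum_tw_tw_t'\preceq I$. Assign the missing weight to the point 0. The eigenvalue is then a convex combination of points of $(-1,d]$, which proves the first claim. For the second, apply Jensen's inequality and sum over an orthonormal eigenbasis, using $\|w_t\|^2=\ell_t$.

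(b) We have
$$\operatorname{tr}\mathcal M(N)=\frac1d\sum_t\ell_t\operatorname{tr}N_t,\qquad\operatorname{tr}\mathcal M(N)^2=\frac1{d^2}\sum_{s,t}L_{st}^2\operatorname{tr}N_sN_t.$$
The operators $N_t$ and $K(f_t)$ are bounded, and $\sum_sL_{st}^2\le d\ell_t$. So replacing each $N_t$ by $K(f_t)$ changes these traces by $O(\sum_t\ell_t\|N_t-K(f_t)\|)$.

For $f\in\mathbb R_0^d$ with $\|f\|\le1$ we have $dp^{(i)}(f)=1+f^{(i)}+O(\|f\|^2)$. By (1), $K(f)=P\operatorname{diag}(f)P+O(\|f\|^2)$. For $f,\tilde f\in\mathbb R_0^d$ we also have $\sum_{i,j}P_{ij}^2f^{(i)}\tilde f^{(j)}=\frac{d-2}df'\tilde f$. Hence
$$\operatorname{tr}K(f)=-d\rho(f)=-\frac{\|f\|^2}d+O(\omega(f)),\qquad\operatorname{tr}K(f)K(\tilde f)=\frac{d-2}d\,f'\tilde f+O\big(\omega(f)+\omega(\tilde f)\big).$$
These estimates remain valid when an argument has norm above 1, because $K$ is bounded. Substitute them into the two traces. The main terms add up to $\|U\|_A^2$, and the errors add up to $O(\sum_t\ell_t\omega(f_t))$.

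(c) Let $-u$ be the smallest coordinate of $f$. Summing the inequalities $(f^{(i)}+u)((d-1)u-f^{(i)})\ge0$ gives $u\ge\|f\|/d$. Since $\sum_je^{f^{(j)}}\ge d$, some coordinate of $p(f)$ is at most $e^{-u}/d$. Therefore
$$\rho(f)\ge\frac{(1-e^{-\|f\|/d})^2}{d^2}\ge\frac{(1-1/e)^2}{d^4}\min(\|f\|^2,1),$$
and $(1-1/e)^2>1/3$. ■

## Appendix B. Proof of Corollary 4

Constants here may depend on $r$, $d$ and $a$. We first show that, as $c\to\infty$,
$$\sum_{j\in\mathbb Z}\frac{c\mu_j}{1+c\mu_j}=\alpha\phi(c)+O(1),\qquad\sum_{j\in\mathbb Z}\Big(\frac{c\mu_j}{1+c\mu_j}\Big)^2=\alpha(1-\alpha)\phi(c)+O(1),\tag{21}$$
$$\sum_{j\in\mathbb Z}\ln(1+c\mu_j)=\phi(c)+o(1).\tag{22}$$
The terms in (21) are bounded and monotone in $|j|$, so comparison with the corresponding beta integrals proves (21).

For (22), put $m=c^\alpha/(2\pi)$ and write
$$\ln(1+u^{-2r})=q(u)+2r\max(0,-\ln u),\qquad q(u)=\ln\big(1+\min(u,1/u)^{2r}\big).$$
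We have $q(0)=0$, and the derivative $\dot q$ is integrable. Euler summation and the Riemann-Lebesgue lemma give
$$\sum_{j\ge1}q(j/m)-m\int_0^\infty q(u)\,du=\int_0^\infty\Big(\{mu\}-\frac12\Big)\dot q(u)\,du\to0,$$
where braces denote the fractional part. Stirling's formula gives $\sum_{1\le j\le m}\ln(m/j)=m-\frac12\ln(2\pi m)+o(1)$. Finally, $\int_0^\infty\ln(1+u^{-2r})\,du=\pi/\sin\pi\alpha$. So the sum in (22) is $\ln(1+c)+\phi(c)-\ln c+o(1)$, as required.

The Gram matrix of the signals is circulant. Its eigenvalues are $T\tilde\mu_j$ for $-T/2<j\le T/2$, where
$$\tilde\mu_j=\sum_{i\equiv j\ (\mathrm{mod}\ T)}\mu_i=\mu_j+O(T^{-2r}),\qquad\tilde\mu_j\asymp\mu_j.$$
Put $h_j=c_1\tilde\mu_j/(1+c_1\tilde\mu_j)$, with indices taken modulo $T$. The matrices $(L_{st})$ and $(L_{st}^2)$ are circulant with eigenvalues $dh_j$ and $\frac{d^2}T\sum_ih_ih_{i-j}$, respectively.

Consequently $G$, $B$ and $A$ have the eigenvalues $c_1\tilde\mu_j$, $\frac1{2a}(\sum_ih_i)\tilde\mu_j$ and $b_j\tilde\mu_j$, where
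$$b_j=\frac1{2ad}\Big(\sum_ih_i+\frac{d-2}2\sum_ih_ih_{i-j}\Big).$$
Moreover,
$$\ell_t=\frac dT\sum_ih_i,\qquad\sigma=\frac1{2a}\sum_j\frac{\tilde\mu_j}{1+b_j\tilde\mu_j}.$$

By (21), $b_j\asymp\sum_ih_i\asymp T^\alpha$ uniformly in $j$. Using (21) and (22) again, we get
$$D(A)\asymp D(B)\asymp T^{\alpha^2},\qquad\ell_t\asymp T^{\alpha-1},\qquad\sigma\asymp T^{\alpha^2-\alpha}.$$
The norms of the signals do not depend on $T$, so Theorems 1 and 2 give the last claim of the corollary.

Now let $r>1$. Then $c_1\sum_{|j|\ge T/2}\mu_j=o(1)$. So passing between $\tilde\mu_j$ and $\mu_j$ changes the sums in (21) and (22) by $o(1)$ whenever $c\le c_1$. In particular, $D(G)=\frac{d-1}2\phi(c_1)+o(1)$.

For the same reason, the cyclic sequence $h_i$ is within $o(1)$, in the sum of absolute differences, of a unimodal sequence with values in $[0,1]$. Its total variation is thus $O(1)$, and $\sum_ih_ih_{i-j}=\sum_ih_i^2+O(|j|)$. By (21), $b_j=c_2+O(1+|j|)$. Replacing $b_j$ by $c_2$ changes $D(A)$ by
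$$O\Big(\sum_j\frac{1+|j|}{c_2}\min(1,c_2\mu_j)\Big)=O\big(c_2^{2\alpha-1}\big)=o(1).$$
Hence $D(A)=\frac{d-1}2\phi(c_2)+o(1)$ by (22).

Finally, $\sigma(1+D(A))\asymp T^{\alpha(2\alpha-1)}\to0$, so Theorem 3 applies for large $T$. Its error is
$$O\big(T^{\alpha(3\alpha-1)/2}+T^{(3\alpha-1)/2}\big).$$
This is $o(T^{\alpha^2})$ for $\alpha<1/2$ and $o(1)$ for $\alpha<1/3$. ■
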